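# The Value of Foresight in Transmission Scheduling over a Randomly Varying Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buffered transmitter trades power against delay over a fading channel. Energy is convex in the rate, and the arrivals are stationary and independent of the fading. We ask how much the transmitter would gain if all future arrivals and channel states were revealed to it. For i.i.d. fading, the optimal weighted sum of power and delay falls by a factor of at most $e/(e-1)$. More precisely, a causal scheduler that is allowed $\alpha>1$ times the delay of a clairvoyant one needs at most $\alpha\ln\frac{\alpha}{\alpha-1}$ times its power. These constants are best possible. For general stationary fading and a given strictly increasing power function $F$, the gain in weighted cost is bounded if and only if there is no peak rate and $F(2y)/F(y)$ is bounded. For linear $F$, no peak rate and time-reversible stationary fading, the best constant is 2.

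**Index Terms**

Fading channel, transmission scheduling, power-delay tradeoff, prophet inequality, stochastic dominance.

## I. INTRODUCTION AND RELATED WORK

A wireless transmitter saves energy by spreading its packets over time and by waiting for a good channel. Both decisions depend on what it expects to happen next. This paper bounds the total value of such predictions.

The tradeoff between average power and average delay was formulated as a Markov decision problem in [3], [4], [6]. Agarwal, Borkar and Karandikar [1] treat a fluid version with Markov arrivals. They prove that for stochastically monotone arrivals, the optimal policy sends more after a large arrival, which signals further traffic. They also argue that with Markov fading, the scheduler may send more in a bad state because it expects a worse one. Later structural results for Markov arrivals or channels include [5], [9], [17]. Schedules that know the entire future are computed in [16] and compared there with on-line heuristics.

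The policies of [1] forecast from the current state. We ask how much better a *perfect* forecast of both the arrivals and the channel would be. A bound of this kind is called a prophet inequality.

Two lines of earlier work are closest. On a constant channel the problem is one of speed scaling. There, Bansal, Chan and Pruhs [2] obtain the competitive ratio 2 for fractional flow time plus energy in continuous time. Their power function does not vary with time.

Random prices appear in the second line of work. Samuel-Cahn [13] and Kösters [8] give sharp additive prophet inequalities for one choice among bounded i.i.d. variables with a cost per observation. This corresponds to a single packet with a linear power function. Livanos and Mehta [11] study a single purchase before a deadline, where the ratio depends on the price law. Qin, Vardi and Wierman [12] study the purchase of a fixed divisible amount at monomial cost. None of these models has a stream of arrivals competing for the same random opportunities.

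Our contributions are as follows.

1) For i.i.d. fading, we find the exact worst-case value of foresight for both the unconstrained and the delay constrained problem. The bounds hold for every fading law, convex power function and peak rate.

2) For stationary fading with memory, we characterize the strictly increasing power functions for which a bound on the unconstrained problem exists. We find the sharp constant for linear power, no peak rate and reversible fading.

The proof for i.i.d. fading has two main ingredients.

1) The clairvoyant cost is bounded below by the backlog of a reference queue whose water levels are the points of a Poisson process.

2) An interchange argument based on stochastic dominance shows that a causal policy can stay below this backlog in the increasing convex order. The energy needed is at most the derivative of the mean reference backlog with respect to the Poisson intensity.

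We then average over intensities with the exponential density from the ski rental problem of Karlin et al. [7], where the constant $e/(e-1)$ is classical. Our sharpness examples for i.i.d. fading adapt the examples familiar from [7], [13].

Section II gives the model and two lower bounds, and Section III states the results. Sections IV and V treat i.i.d. fading over a finite horizon and under the average cost. Section VI treats fading with memory, and Section VII concludes.

## II. MODEL, PROBLEM FORMULATION AND APPROACH

### A. System Model

We use the fluid model of [1]. At the start of slot $n\ge1$, an amount $w_n\ge0$ arrives and the channel state $\mu_n\in[0,\infty)$ is observed. The queue lengths before and after transmission are
$$x_n=z_{n-1}+w_n,\qquad z_n=x_n-y_n,\qquad z_0=0,$$
where $0\le y_n\le x_n\wedge y_{max}$ is the amount sent. The peak rate $y_{max}>0$ may be infinite.

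The energy spent is $\mu_nF(y_n)$. On the allowed rates, $F$ is finite, continuous, convex and nondecreasing, with $F(0)=0$. Throughout, the arrivals have finite means and are independent of the channel process. Stationary arrivals have mean $\bar w>0$.

### B. Problem Formulation

A *schedule* is any sequence of random variables $y_n$ that obeys these constraints. It may depend on the future. It is *causal* if $y_n$ is a function of $(w_k,\mu_k)_{k\le n}$ and an independent random seed.

*Definition 1—Power and Delay:*
$$P_N=E\sum_{n=1}^N\mu_nF(y_n),\qquad D_N=E\sum_{n=1}^N(w_n+z_n)=E\Big[\sum_{n=1}^Nx_n+z_N\Big],$$
and $P=\limsup P_N/N$, $D=\limsup D_N/N$.

As in [1], Little's law identifies delay with mean queue length. Starred quantities refer to a competing schedule $y^*$.

*Definition 2—Optimal Costs:* For $\lambda>0$, $C^{on}_\lambda$ is the infimum of $P+\lambda D$ over causal schedules. $P^{on}(d)$ is the infimum of $P$ over causal schedules with $D\le d$. The corresponding infima over all schedules are $C^{off}_\lambda$ and $P^{off}(d)$.

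### C. Mathematical Preliminaries

A Markov chain is *FSD* if its next state is stochastically nondecreasing in its current state. For nonnegative random variables, $X\le_{icx}Y$ means that $E(X-t)^+\le E(Y-t)^+$ for all $t\ge0$. Equivalently, $E\phi(X)\le E\phi(Y)$ for all nondecreasing convex $\phi$ [14].

For $\epsilon\ge0$ put
$$f(y,\mu)=\mu F(y)+\epsilon\frac{y^2}{1+y}.$$
Then $\mu F(y)\le f(y,\mu)\le\mu F(y)+\epsilon y$, and $f$ is strictly convex in $y$ if $\epsilon>0$. Primes on $f$ and $F$ denote left derivatives in $y$. The water-filling rate at *price* $p\in[0,\infty]$ is
$$s(p,\mu)=\sup\{0<y\le y_{max}: f'(y,\mu)\le p\},\qquad\sup\emptyset=0.$$
It is nondecreasing in $p$ and nonincreasing in $\mu$. For an allowed rate $y$, the quantity $(y-s(p,\mu))^+$ is the length of $\{v\in(0,y]:f'(v,\mu)>p\}$. Hence
$$f(y,\mu)=\int_0^\infty(y-s(p,\mu))^+\,dp. \tag{1}$$

If service $\sigma_j$ is offered in slot $n+1-j$, the backlog after slot $n$ is
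$$L_n(\sigma_1,\dots,\sigma_n)=\max_{0\le k\le n}\sum_{j=1}^k(w_{n+1-j}-\sigma_j).$$
With $L_0=0$, it satisfies
$$L_n(\sigma_1,\dots,\sigma_n)=\big(L_{n-1}(\sigma_2,\dots,\sigma_n)+w_n-\sigma_1\big)^+. \tag{2}$$
Let $A_n=w_1+\dots+w_n$. Then $L_n\in[0,A_n]$, and $L_n$ is unchanged if each $\sigma_j$ is replaced by $\sigma_j\wedge A_n$.

*Lemma 1:* For every schedule $y^*$ and all prices $p_1,p_2,\dots$, we have on every sample path
$$\sum_{n=1}^NL_n\big(s(p_1,\mu_n),\dots,s(p_n,\mu_1)\big)\le\sum_{n=1}^N\Big[z_n^*+\sum_{j\ge1}(y_n^*-s(p_j,\mu_n))^+\Big].$$

*Proof:* For $k\le n$ we have $\sum_{j\le k}w_{n+1-j}\le z_n^*+\sum_{j\le k}y^*_{n+1-j}$. So the $n$th term on the left is at most $z_n^*+\sum_{j\le n}(y^*_{n+1-j}-s(p_j,\mu_{n+1-j}))^+$. In the sum over $n$, each pair of a slot and an index $j$ occurs at most once. ∎

The next lemma is the usual weak duality bound for causal schedules. Let $\Phi(p,\mu)=\sup_y\,(py-\mu F(y))$, the supremum being over allowed rates.

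*Lemma 2:* Let $w_n$, $\mu_n$ and $\pi_n\ge0$ be fixed functions of the state $\xi_n$ of a stationary finite Markov chain. Suppose that $\pi_n\le\lambda+E[\pi_{n+1}\mid\xi_n]$. Then every causal schedule, even one that observes $\xi_1,\dots,\xi_n$, satisfies
$$P+\lambda D\ge\lambda\bar w+E[\pi_1w_1-\Phi(\pi_1,\mu_1)].$$

*Proof:* We have $\mu_nF(y_n)\ge\pi_ny_n-\Phi(\pi_n,\mu_n)$ and
$$\sum_{n=1}^N(\pi_ny_n+\lambda z_n)=\sum_{n=1}^N\pi_nw_n+\sum_{n=1}^N(\lambda+\pi_{n+1}-\pi_n)z_n-\pi_{N+1}z_N.$$
The second sum on the right has nonnegative mean. If $D<\infty$, then $Ez_N/N\to0$ along a subsequence. Take expectations and divide by $N$. ∎

## III. SUMMARY OF MAIN RESULTS AND PROOF OUTLINE

### A. Channel Fading: i.i.d.

For $\alpha>1$ let
$$c(\alpha)=\alpha\ln\frac{\alpha}{\alpha-1}.$$
Note that $c(\alpha)=\alpha$ when $\alpha=e/(e-1)$.

**Theorem 1:** Let the fading be i.i.d. with law $q$, and let $\lambda>0$, $\alpha>1$. There is a causal policy, depending only on $F,y_{max},q,\lambda,\alpha$, such that
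$$P_N+\lambda D_N\le c(\alpha)P_N^*+\alpha\lambda D_N^*$$
for every arrival process independent of the channel, every schedule $y^*$ and every $N$. Given $w_1,\dots,w_n$, its action in slot $n$ is a function of $(x_n,\mu_n)$ that is nondecreasing in $x_n$ and nonincreasing in $\mu_n$.

**Theorem 2:** Let the fading be i.i.d. and the arrivals stationary.

1) $C^{on}_\lambda\le\frac{e}{e-1}\,C^{off}_\lambda$ for all $\lambda>0$.

2) $P^{on}(\alpha d)\le c(\alpha)\,P^{off}(d)$ for all $d>0$ and $\alpha>1$.

3) Neither $e/(e-1)$ nor any value $c(\alpha)$ can be lowered. This remains true within each of the following classes:
   - constant arrivals, linear $F$ and two channel states;
   - a constant channel and three-state FSD Markov arrivals.

For example, a causal scheduler with twice the delay is within $2\ln2$, or 1.42 dB, of the clairvoyant power. Part 3 shows that foresight of the channel alone, or of the arrivals alone, can be worth the full factor. The two together are never worth more than that factor. For i.i.d. fading, the optimal stationary policies of [1] inherit these bounds.

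The proof proceeds in three steps.

1) Bound the cost of every schedule from below by a reference backlog (Lemma 3).

2) Construct a causal policy that stays below this backlog, and bound its energy in each slot (Lemmas 4–7).

3) Pass to time averages, and then to the constrained problem by separation (Section V).

### B. Channel Fading with Memory

Given $F$ and $y_{max}$, let $R$ be the supremum of $C^{on}_\lambda/C^{off}_\lambda$ over all $\lambda>0$ and all independent stationary arrival and fading processes with $C^{off}_\lambda<\infty$.

**Theorem 3:** Let $F$ be strictly increasing. Then $R<\infty$ if and only if
$$y_{max}=\infty\quad\text{and}\quad K=\sup_{y>0}\frac{F(2y)}{F(y)}<\infty. \tag{3}$$
Under (3), $R\le8K^2$. If (3) fails, the ratio is unbounded already for constant arrivals and finite-state Markov fading.

Thus foresight has bounded value for $F(y)=y^a$, $a\ge1$, without a peak rate. It has unbounded value for the Shannon function $2^y-1$.

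**Theorem 4:** Let $F(y)=y$ and $y_{max}=\infty$. If the arrivals are stationary and the fading is stationary and time-reversible, then $C^{on}_\lambda\le2C^{off}_\lambda$. The constant 2 is best possible, even for constant arrivals and finite FSD birth-death channels.

*Note 1:* Theorem 4 covers Rayleigh fading with any Doppler spectrum. Reversing a stationary circularly symmetric Gaussian process has the same effect on its law as complex conjugation.

## IV. UNCONSTRAINED FINITE HORIZON PROBLEM

In this section the fading is i.i.d. with law $q$, and $\epsilon>0$. Until the proof of Theorem 1, the arrivals are a fixed sequence.

Let $\nu_1,\nu_2,\dots$ be i.i.d. with law $q$. For a price sequence $\mathbf p=(p_1,p_2,\dots)$, define the *reference backlog*
$$Z_n(\mathbf p)=L_n\big(s(p_1,\nu_1),\dots,s(p_n,\nu_n)\big).$$
We identify a locally finite infinite set of prices with its increasing enumeration, so the lowest price goes to the most recent slot. Adding points to the set can only lower each term of the enumeration. It can therefore only increase $Z_n$.

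Let $\Pi_\theta$ be a Poisson process of intensity $\theta>0$ on $(0,\infty)$, independent of all other variables. Put
$$h_n(\theta)=EZ_n(\Pi_\theta),\qquad g_n(\theta,p)=E\big[Z_n(\Pi_\theta\cup\{p\})-Z_n(\Pi_\theta)\big]\ge0.$$

*Lemma 3:* For every schedule $y^*$,
$$\sum_{n=1}^Nh_n(\theta)\le E\sum_{n=1}^N\big[z_n^*+\theta f(y_n^*,\mu_n)\big].$$

*Proof:* Apply Lemma 1 with the prices $\Pi_\theta$ and take expectations. By (1), the mean of $\sum_{p\in\Pi_\theta}(y-s(p,\mu))^+$ is $\theta f(y,\mu)$. ∎

Let $\theta_0=\lambda^{-1}\ln\frac{\alpha}{\alpha-1}$, so that $\alpha\lambda\theta_0=c(\alpha)$. Let $\Theta$ be an independent random variable with density $(\alpha-1)\lambda e^{\lambda\theta}$ on $(0,\theta_0)$.

*Lemma 4:*
$$\int_0^\infty Eg_n(\Theta,p)\,dp+\lambda Eh_n(\Theta)\le\alpha\lambda h_n(\theta_0).$$

*Proof:* We first prove one half of the Poisson perturbation formula [10]. Realize $\Pi_{\theta+\delta}$ as the union of $\Pi_\theta$ and an independent Poisson process of intensity $\delta$. Keeping only the first point of the latter gives
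$$h_n(\theta+\delta)-h_n(\theta)\ge\int_0^\infty\delta e^{-\delta p}g_n(\theta,p)\,dp.$$
So $h_n$ is nondecreasing. By monotone convergence, $\int_0^\infty g_n(\theta,p)\,dp\le h_n'(\theta)$ wherever the derivative exists, hence almost everywhere.

The function $e^{\lambda\theta}h_n(\theta)$ is nonnegative and nondecreasing. Therefore
$$\int_0^{\theta_0}e^{\lambda\theta}\big(h_n'(\theta)+\lambda h_n(\theta)\big)\,d\theta\le e^{\lambda\theta_0}h_n(\theta_0).$$
Multiply by $(\alpha-1)\lambda$. ∎

A causal scheduler can use a new price only in the current slot. The next lemma shows that this is at least as effective as inserting the price in its sorted position.

*Lemma 5:* For an increasing sequence $\mathbf p$ tending to infinity and a price $p<\infty$,
$$Z_n(p,p_1,p_2,\dots)\le_{icx}Z_n(\mathbf p\cup\{p\}).$$

*Proof:* Move $p$ to the right by exchanging it with one smaller price at a time. An exchange at positions $j,j+1$ with $j\ge n$ cannot decrease $Z_n$.

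Let $j<n$ and $t\ge0$. Truncate the services at $A_n$ and condition on all of them except $u=\sigma_j$ and $v=\sigma_{j+1}$. For some constants $c_0,c_1,c_2$,
$$\begin{aligned}(L_n-t)^+&=\max(c_0,\ c_1-u,\ c_2-u-v)\\&=\max(c_0,\ c_2-u-v)+\big[\min(c_1-c_0-u,\ c_1-c_2+v)\big]^+.\end{aligned}$$
The first term is symmetric in $(u,v)$. The second is nonincreasing in $u$ and nondecreasing in $v$. The variables $u,v$ are independent, and before the exchange $u$ stochastically dominates $v$. Exchanging their laws leaves the mean of the first term unchanged and does not decrease the mean of the second. ∎

The following lemma turns a separate comparison at each price into a single decision rule.

*Lemma 6:* Let $x$ and $Z$ be random variables in $[0,A]$, and let $\mu$ be a random channel state. For $p\in[0,\infty]$ and $t\in[0,A]$ put
$$\Delta(p,t)=E(x-s(p,\mu)-t)^+-E(Z-t)^+,\qquad M(p)=\max_{t\in[0,A]}\Delta(p,t).$$
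Let $\zeta(p)$ be the largest maximizer. Suppose that $M(p)\to0$ as $p\to\infty$. Then
$$y=\inf_{p\in[0,\infty]}\max\{s(p,\mu),\ x-\zeta(p)\} \tag{4}$$
satisfies $0\le y\le x\wedge y_{max}$, and
$$x-y\le_{icx}Z,\qquad Ef(y,\mu)=\int_0^\infty M(p)\,dp.$$

*Proof:* See Appendix A. ∎

*Lemma 7:* There is a causal policy of the form (4) such that, for every $n$,
$$Ez_n\le Eh_n(\Theta),\qquad Ef(y_n,\mu_n)\le\alpha\lambda h_n(\theta_0)-\lambda Eh_n(\Theta). \tag{5}$$

*Proof:* Let $\hat Z_n=Z_n(\Pi_\Theta)$. We maintain $z_n\le_{icx}\hat Z_n$, which holds for $n=0$. Suppose that it holds for $n-1$. Since $\mu_n$ is independent of $z_{n-1}$, we have for $t\ge0$ and $p<\infty$
$$\begin{aligned}E(x_n-s(p,\mu_n)-t)^+&\le^{*1}E\big(Z_n(p,\Pi_\Theta)-t\big)^+\\&\le^{*2}E\big(Z_n(\Pi_\Theta\cup\{p\})-t\big)^+\\&\le^{*3}E(\hat Z_n-t)^++Eg_n(\Theta,p).\end{aligned}$$

- $(*^1)$ uses the induction hypothesis and (2).
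- $(*^2)$ uses Lemma 5, conditionally on $\Pi_\Theta$.
- $(*^3)$ uses $Z_n(\Pi_\Theta\cup\{p\})\ge\hat Z_n$.

Apply Lemma 6 with $x=x_n$, $Z=\hat Z_n$, $\mu=\mu_n$ and $A=A_n$. We have just shown that $M(p)\le Eg_n(\Theta,p)$. The function $M$ is nonnegative and nonincreasing, and it is integrable by Lemma 4. So it tends to zero. Define $y_n$ by (4). Then $z_n\le_{icx}\hat Z_n$, and (5) follows from Lemmas 4 and 6.

The laws of $x_n$ and $\hat Z_n$, and hence $\zeta$, depend on the arrivals only through $w_1,\dots,w_n$. This dependence is Borel, by induction. Indeed, $\Delta$ is continuous in $t$, and the infimum in (4) may be taken over rational $p$ and $p=\infty$. Thus the policy is causal. ∎

*Proof of Theorem 1:* Condition on the arrivals, which leaves the channel i.i.d. By (5) and Lemma 3,
$$E\sum_{n=1}^N[f(y_n,\mu_n)+\lambda z_n]\le E\sum_{n=1}^N[c(\alpha)f(y_n^*,\mu_n)+\alpha\lambda z_n^*].$$
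Average over the arrivals, and use $\mu F\le f\le\mu F+\epsilon y$ and $\sum_{n\le N}y_n^*\le A_N$. This gives
$$P_N+\lambda D_N\le c(\alpha)P_N^*+\alpha\lambda D_N^*+\big(c(\alpha)\epsilon-(\alpha-1)\lambda\big)EA_N.$$
Take $\epsilon=(\alpha-1)\lambda/c(\alpha)$. The monotonicity properties follow directly from (4). ∎

## V. UNCONSTRAINED AND CONSTRAINED AVERAGE COST PROBLEMS

We now prove Theorem 2. Let $y^*$ be a schedule with $P^*,D^*<\infty$, and let $H_n(\theta)$ be the mean of $h_n(\theta)$ over the arrivals. Extend the arrivals to a two-sided stationary sequence. After a time shift, $H_n(\theta)$ is the expected maximum of the partial sums, of lengths $0,\dots,n$, of one fixed random sequence. Hence $H_n(\theta)$ increases to a limit $H(\theta)$. By Lemma 3,
$$H(\theta)\le D^*-\bar w+\theta(P^*+\epsilon\bar w).$$

Both right hand sides in (5), averaged over the arrivals, therefore converge. So the policy of Lemma 7 has $P+\lambda D\le\lambda\bar w+\alpha\lambda H(\theta_0)$. Letting $\epsilon\downarrow0$ gives
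$$C^{on}_\lambda\le c(\alpha)P^*+\lambda d_0,\qquad d_0=\alpha D^*-(\alpha-1)\bar w. \tag{6}$$
The choice $\alpha=e/(e-1)$ proves part 1.

For part 2, let $S$ be the set of pairs $(d',p')\in\mathbb R^2$ for which some causal schedule has $D\le d'$ and $P\le p'$. This set is upward closed and lies in the nonnegative quadrant. It is convex, because causal schedules can be averaged.

Suppose that $(d_0,c(\alpha)P^*)$ is outside the closure of $S$. Then a linear functional with nonnegative coefficients strictly separates it from $S$. A small increase makes both coefficients positive and preserves the separation. This contradicts (6), which holds for all $\lambda>0$.

If $D^*\le d$, then $d_0<\alpha d$. It follows that $P^{on}(\alpha d)\le c(\alpha)P^*$, which proves part 2. Part 3 is proved in Appendix B. ∎

## VI. AVERAGE COST PROBLEM FOR FADING WITH MEMORY

In this section $\epsilon=0$, and both processes are stationary and extended to all integer times. Lemma 5 used independence, so we need a different policy. It balances energy against accumulated delay cost, as in [2] and in the break-even rule for ski rental.

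Fluid has age 1 in its arrival slot. In each slot, scan the queue from the youngest fluid to the oldest. Send fluid of age $k$ as long as the total sent in the slot is below $s(\lambda k,\mu_n)$.

Define, for $l\ge0$,
$$W_l=\sum_{j=1}^lw_{1-j},\qquad X_l=\sum_{j=1}^ls(\lambda j,\mu_{1-j}),\qquad\tilde X_l=\sum_{j=1}^ls(\lambda(l+1-j),\mu_{1-j}).$$
Both $X_l$ and $\tilde X_l$ are nondecreasing in $l$. They use the same prices in opposite orders.

*Lemma 8:*
$$C^{off}_\lambda\ge\lambda\Big[\bar w+E\sup_{l\ge0}(W_l-X_l)\Big],\qquad C^{on}_\lambda\le2\lambda\Big[\bar w+E\sup_{l\ge0}(W_l-\tilde X_l)\Big].$$

*Proof:* By (1), $\lambda\sum_{j\ge1}(y-s(\lambda j,\mu))^+\le\mu F(y)$. The first bound follows from Lemma 1 with $p_j=\lambda j$, stationarity and monotone convergence.

Under the policy above, a unit sent at age $k$ uses energy at most $\lambda k$. It has been counted in $k$ of the queue lengths $x_n$. Hence $P\le\lambda D$.

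Let $z_n(k)$ be the fluid of age at most $k$ that is left after slot $n$. Then $z_n(0)=0$ and
$$z_n(k)=\max\{z_n(k-1),\ z_{n-1}(k-1)+w_n-s(\lambda k,\mu_n)\}.$$
Since $s$ is nondecreasing in the price, induction on $n$ and $k$ gives
$$z_n(k)\le\max_{0\le l\le k\wedge n}\sum_{j=1}^l\big[w_{n+1-j}-s(\lambda(l+1-j),\mu_{n+1-j})\big].$$
Thus $D\le\bar w+E\sup_l(W_l-\tilde X_l)$, and the second bound follows. ∎

*Proof of Theorem 3:* Assume (3). If $m=\lceil l/2\rceil$, then $\tilde X_l\ge X_m$ and $W_l\le W_{2m}$. We claim that
$$E\sup_m(W_{2m}-X_m)\le4E\sup_m(4W_m-X_m). \tag{7}$$

Condition on the channel, so that the $X_m$ are constants and the arrivals remain stationary. Fix $t>0$, and write $w(a,b]$ for the arrivals in slots $a+1,\dots,b$. Let
$$B=\{n:\exists m\ge1,\ w(n-2m,n]>X_m+t\},\qquad B'=\{n:\exists m\ge1,\ 4w(n-m,n]>X_m+t\}.$$

Suppose that $0\in B$ with witness $m$, and put $r=\lceil m/2\rceil$. For some $n\in\{0,-r,-2r,-3r\}$ we have $4w(n-r,n]>X_m+t$. Since $2r-1\le m$, all of $n,\dots,n+r-1$ lie in $B'$. So $B'$ contains at least a quarter of $\{n,\dots,0\}$. The maximal ergodic inequality gives $\Pr(0\in B)\le4\Pr(0\in B')$. Integrating over $t$ and the channel proves (7).

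By Lemma 8 and (7), $C^{on}_\lambda$ is at most 8 times the clairvoyant cost for the arrivals $4w_n$. Multiplying a schedule by 4 multiplies its power by at most $K^2$. It multiplies the delay by 4, and $4\le K^2$ by convexity. Hence $R\le8K^2$. The converse is proved in Appendix C. ∎

*Proof of Theorem 4:* Here $s$ takes only the values 0 and $\infty$. By reversibility, $X_l$ and $\tilde X_l$ have the same law for each $l$. The law of a nondecreasing $\{0,\infty\}$-valued sequence is determined by its marginals. So the two expectations in Lemma 8 are equal, which proves the bound.

For sharpness, let $w_n=1$ and $\lambda<1/2$. Let $\mu_n$ be the stationary birth-death chain on $\{0,\dots,r\}$ with the following moves. It goes up with probability $1/4$ from each state below $r$. It goes down with probability $1/4+\lambda$ from $1,\dots,r-1$, and with probability $\lambda$ from $r$. This chain is FSD and reversible. Lemma 2 with $\pi_n=\mu_n$ gives $C^{on}_\lambda\ge\lambda+E\mu_0$.

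A clairvoyant scheduler can treat each packet separately. So $C^{off}_\lambda\le\lambda+EV$, where $V=\min_{k\ge0}(\mu_k+\lambda k)$. Let $\tau=\min\{k\ge0:\mu_k\le\lambda k\}$. For integers $t\ge0$, reversibility gives
$$\Pr(V>\lambda t)=\Pr\big(\mu_k>\lambda(t-k),\ 0\le k\le t\big)=\Pr(\tau>t).$$
Hence $EV\le\lambda E\tau$.

The time $\tau$ is bounded, $\mu_k+\lambda k$ is a martingale up to $\tau$, and $\mu_\tau\ge\lambda\tau-2$. Therefore $E\mu_0\ge2\lambda E\tau-2$, and $C^{off}_\lambda\le\lambda+1+E\mu_0/2$. As $\lambda\downarrow0$, the stationary law concentrates at $r$. Letting $r\to\infty$ afterwards, the ratio tends to 2. ∎

## VII. CONCLUSIONS

Under i.i.d. fading and independent stationary arrivals, no forecast can reduce the optimal weighted cost of power and delay by more than the factor $e/(e-1)$. The exact worst-case exchange rate between delay and power is $c(\alpha)$. With memory in the channel, the answer depends on the growth of the power function and on the presence of a peak rate.

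We have not determined the best constant under (3) in general. We also do not know whether a universal constant exists for FSD Markov channels with arbitrary convex $F$. The channels of Appendix C are not FSD, and Theorem 4 shows that such a constant would be at least 2.

## APPENDIX

### A. Proof of Lemma 6

Write $s(p)$ for $s(p,\mu)\wedge A$. This truncation changes neither $\Delta$ nor (4), and (1) remains valid for $y\le A$. Since $\epsilon>0$, the function $s$ is continuous on $[0,\infty]$, with $s(0)=0$ and $s(\infty)=A\wedge y_{max}$. Taking $p=0$ and $p=\infty$ in (4) shows that $y$ is feasible. Put $z=x-y$.

The quantity $(x-s-t)^+$ is a convex function of $s+t$. So $\Delta$ has increasing differences in $(p,t)$, and its largest maximizer $\zeta$ is nondecreasing [15]. Also $\Delta(\infty,t)\le\inf_{p<\infty}M(p)=0=\Delta(\infty,A)$, so $\zeta(\infty)=A$.

For every $p$, the number $y$ lies between $s(p)$ and $x-\zeta(p)$. It is at most their maximum by definition. It is at least their minimum because $s(p')\ge s(p)$ for $p'\ge p$, while $x-\zeta(p')\ge x-\zeta(p)$ for $p'\le p$. Equivalently,
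$$(y-s(p))\,(z-\zeta(p))\ge0. \tag{8}$$

Put $U(p)=E(y-s(p))^+$ and $J(t)=E(z-t)^+-E(Z-t)^+$. Then
$$\Delta(p,t)=U(p)+J(t)-G(p,t), \tag{9}$$
where
$$G(p,t)=E\big[\min(|y-s(p)|,|z-t|)\,;\ (y-s(p))(z-t)<0\big].$$
By (8), $G(p,\zeta(p))=0$. Hence $M(p)=U(p)+J(\zeta(p))$.

We next show that $J(\zeta(p))=0$. The inequality $\Delta(p',\zeta(p))\le\Delta(p',\zeta(p'))$ and (9) give
$$J(\zeta(p))-J(\zeta(p'))\le G(p',\zeta(p)).$$
On the event that defines $G(p',\zeta(p))$, (8) places $y$ between $s(p)$ and $s(p')$. The same holds with $p$ and $p'$ exchanged. So for $p<p'$,
$$|J(\zeta(p))-J(\zeta(p'))|\le E\big[s(p')-s(p)\,;\ s(p)\le y\le s(p')\big].$$

Sum this over a partition $p=p_0<\dots<p_k=\infty$. The point $y$ belongs to at most two nondegenerate intervals $[s(p_i),s(p_{i+1})]$. Thus
$$|J(\zeta(p))-J(A)|\le2E\max_i\big(s(p_{i+1})-s(p_i)\big).$$
Let the mesh tend to zero in the compact space $[0,\infty]$. The right side tends to zero by continuity and bounded convergence. Since $J(A)=0$, we obtain $M=U$. The energy formula now follows from (1).

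Finally, fix $t\in[0,A]$ and let $p=\inf\{p':\zeta(p')\ge t\}$.

- If $y>s(p)$, then $y>s(p')$ for some $p'>p$, and (8) gives $z\ge\zeta(p')\ge t$.
- If $y<s(p)$, then $y<s(p')$ for some $p'<p$, and (8) gives $z\le\zeta(p')<t$.

Thus $G(p,t)=0$, and $J(t)=\Delta(p,t)-M(p)\le0$. This proves $z\le_{icx}Z$. ∎

### B. Proof of Theorem 2, Part 3

Let $u=\ln\frac{\alpha}{\alpha-1}$, so that $\alpha(1-e^{-u})=1$. In each class we give instances, with a multiplier $\lambda$ and a scale $\kappa>0$, in which every causal schedule has $P+\lambda D\ge\kappa$. We also give schedules $y^*$ with
$$P^*/\kappa\to e^{-u},\qquad\lambda D^*/\kappa\to1-e^{-u}-ue^{-u}. \tag{10}$$
This suffices. Indeed,
$$\frac{P^{on}(\alpha D^*)}{P^*}\ge\frac{\kappa-\alpha\lambda D^*}{P^*}\to\alpha u=c(\alpha),$$
and for $u=1$ we have $(P^*+\lambda D^*)/\kappa\to1-1/e$. In both cases below, $k=\lceil u/\lambda\rceil$.

*Case 1: Foresight of the channel.* Let $w_n=1$, $F(y)=y$ and $y_{max}=k+1$. Let $\mu_n=0$ with probability $\lambda$, and $\mu_n=1$ otherwise. Lemma 2 with $\pi_n=\mu_n$ gives $\kappa=1$.

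Let $T\ge0$ be the time from a packet's arrival to the first slot with $\mu=0$. Hold the packet for that slot if $T<k$, and otherwise send it at once. Then $P^*=(1-\lambda)^k$ and $D^*=1+E[T;T<k]$. So (10) holds as $\lambda\downarrow0$.

*Case 2: Foresight of the arrivals.* Let $b$ be a positive integer, $\mu_n=1$, $F(y)=(y-1)^+$ and $y_{max}=b+1$. The arrivals form a stationary chain on $\{0,1,b+1\}$. From every state it moves to $b+1$ with probability $\delta$. From 0 it otherwise stays at 0. From 1 and $b+1$ it moves to 0 with probability $\lambda$, and to 1 with probability $1-\lambda-\delta$. The chain is FSD. Lemma 2 with $\pi_n=1\{w_n>0\}$ gives $\kappa=\delta b$.

The schedule $y^*$ sends everything on arrival, with one exception. Suppose that an arrival of size $b+1$ is followed by $t<k$ ones and then $b$ zeros. Its excess $b$ is then sent at no cost in those $b$ slots, each unit waiting between $t$ and $t+b$ slots. For given $t$, this pattern has conditional probability $(1-\lambda-\delta)^t\lambda(1-\delta)^{b-1}$. Also $\bar w\le\delta b+\delta/\lambda$, so $\lambda\bar w/\kappa\le\lambda+1/b$. Letting $\delta\downarrow0$, then $\lambda\downarrow0$, and then $b\to\infty$ gives (10). ∎

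### C. Proof of the Converse in Theorem 3

Suppose that (3) fails, and set $F=\infty$ above $y_{max}$. Fix $y_0\in(0,y_{max})$ and put $\gamma=F(y_0/2)/(y_0F'(y_0))>0$. Let $b\ge2$ be an integer and $\eta=1/(2b^3)$.

There is an allowed rate $v>0$ with
$$F((1+\eta)v)\ge F(v)/\eta. \tag{11}$$
If $y_{max}<\infty$, take $v=y_{max}$. If $y_{max}=\infty$ and there were no such $v$, iterating the opposite inequality would give (3).

Choose positive integers $i,j$ with $y_1=iv/j\in[y_0/2,y_0]$. Put
$$\ell=2\max(i,j),\qquad W=iv=jy_1,\qquad w_n=w=W/\ell,\qquad\lambda=1/\ell.$$
Divide time into frames of $\ell$ slots, of three kinds.

- In a *costly* frame, the last $j$ slots have $\mu=b^2/F'(y_1)$.
- In a *tight* frame, the last $i$ slots have $\mu=v/F(v)$.
- In a *free* frame, all slots have $\mu=0$.

The other slots of costly and tight frames are *blocked*: their $\mu$ is so large that $\Phi(b^3,\mu)\le w$. This is possible because $F$ is convex and strictly increasing.

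The channel runs through independent cycles. A cycle has $b$ costly frames, then with probability $1/b$ a run of $b^3$ tight frames, and then $b$ free frames. The position within the cycle is a finite irreducible Markov chain, which we take to be stationary. Tight frames can carry their own arrivals cheaply but have almost no room for a backlog. A causal scheduler must act in the costly frames without knowing whether tight frames will follow.

*Causal cost.* Let $\pi=b^2$ in costly frames and $\pi=0$ in free frames. In a run of tight frames, let $\pi$ start at $b^3$ and fall by $\lambda$ per slot. The hypothesis of Lemma 2 holds, since $b^3/b=b^2$. We bound the sum of $\pi w-\Phi(\pi,\mu)$ over each kind of frame.

In a free frame the sum is zero. In the unblocked slots of a costly frame, $\Phi=b^2y_1-\mu F(y_1)$. So the sum over a costly frame is at least $j\mu F(y_1)-W\ge(\gamma b^2-1)W$.

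In a tight frame the prices lie in $[p-1,p]$ for some $p\le b^3$. In its unblocked slots, (11) and convexity give $\mu F(y)/y\ge1/(\eta(1+\eta))\ge b^3$ for $y\ge(1+\eta)v$. Hence $\Phi\le p(1+\eta)v$ there. The sum over the frame is at least
$$(p-1)W-p(1+\eta)W-W\ge-3W.$$

Let $\Lambda$ be the mean length of a cycle in slots. Lemma 2 now gives
$$\Lambda C^{on}_\lambda\ge(\gamma b^3-4b^2)W.$$

*Clairvoyant cost.* In a cycle without tight frames, send nothing in the costly frames and send $2w\le v$ per slot in the free frames. No energy is spent. The queue stays below $2bW$ for $2b$ frames, so the cycle costs at most $4b^2W$.

In a cycle with tight frames, send each frame's arrivals in equal parts in its unblocked slots. The energy is at most $b^2W$ per costly frame and $W$ per tight frame. The delay cost is at most $W$ per frame. So the cycle costs at most $4b^3W$, and such a cycle has probability $1/b$.

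Every cycle ends with an empty buffer. In the initial partial cycle, truncate these rates at the available backlog. We obtain $\Lambda C^{off}_\lambda\le8b^2W$, and hence
$$C^{on}_\lambda/C^{off}_\lambda\ge(\gamma b-4)/8\to\infty\qquad\text{as }b\to\infty.$$

Finally, raise the values of $\mu$ slightly so that different positions have different values. Then $\mu_n$ is itself a Markov chain. The causal lower bound is preserved, and the cost of the clairvoyant schedule changes by an arbitrarily small amount. ∎
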